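\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the field of values bound for a two-level
Helmholtz preconditioner in lossy media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hannukainen's bound for the field of values of the
two-level preconditioned Helmholtz matrix. The setting is the original one:
first order elements, Dirichlet boundary conditions, a sufficiently fine coarse
grid, and a variable loss $\sigma$ bounded by the wavenumber $\kappa$. The coarse
solution and the output of the preconditioner are two Ritz projections of one
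function, which solves the Helmholtz equation with a perturbed load. Hence the
only finite element error estimate needed is the $L^2$ estimate for the Poisson
problem. The proof also relaxes the mesh condition. In a convex domain with a
fixed constant loss, $\kappa^2H\ll1$ replaces $\kappa^3H\ll1$.
\end{abstract}

\section{Introduction}

Finite element matrices for the Helmholtz equation with losses are indefinite
and, in general, non-normal. A natural way to study GMRES for them is to locate
the field of values (FOV) of the preconditioned matrix. Hannukainen \cite{Ha} did
this for exact and inexact Laplace preconditioners and for a two-level method, in
which a coarse Helmholtz solve is followed by a fine Poisson solve. Methods of the
latter type go back to \cite{BLP,Xu92,Xu96}. The principal result of \cite{Ha},
and the subject of this paper, is its Theorem~6 on the two-level method. It places
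the FOV in a rectangle in the right half-plane, provided that
\begin{equation}\label{eq:old}
\kappa^2C_S^2H^{1+2\delta}\ll1
\quad\text{and}\quad
\kappa^2C_SH^{3/2+\delta}\ll1 .
\end{equation}
Here $H$ is the coarse mesh size, $C_S$ is the stability constant of the problem,
and $3/2+\delta$ is the Sobolev regularity of its solutions. These conditions are
formulated under the standing assumption $\|\sigma\|_\infty\ll\kappa$, which is
introduced after Lemma~4 of \cite{Ha}.

The proof in \cite{Ha} follows the method of Schatz \cite{Sc} and takes five
lemmas. They give a duality estimate for an adjoint Helmholtz projection,
coercivity on its kernel, its $H^1$ stability, and bounds for the fine grid
correction in $H^1$ and in $L^2$. Garc\'ia Ramos and Nabben \cite{GN} carried this
framework over to the shifted Laplacian with impedance boundary conditions.
Galkowski and Spence \cite{GS} gave a concise theory for hybrid Schwarz methods,
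in which error bounds for the coarse Helmholtz projection are assumed and can
again be verified by Schatz's method. Galkowski, Spence and Tournier \cite{GST}
recently reached preasymptotic coarse spaces, for Schwarz methods in smooth
domains, with an iteration count of order $\log\kappa$.

In this paper, we avoid estimating the coarse Helmholtz projection. We introduce
one auxiliary function $z$, the exact solution of the Poisson problem that the
preconditioner solves approximately. Both stages of the preconditioner return
Ritz projections of $z$, and the residual is a multiple of their difference. The
$L^2$ error estimate for the Ritz projection then gives the result in a few
lines. No adjoint Helmholtz problem or G\aa rding inequality is used. The only
smallness required is that of
\begin{equation}\label{eq:eta}
\eta=C_S\,(\kappa^2+\|\sigma\|_\infty)\,H^{1+2\delta},
\end{equation}
the quantity that appears in the conclusion of the theorem. It is small under the
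hypotheses of \cite{Ha}.

The ingredients are classical. The function $z$ is Sloan's iterated Galerkin
solution \cite{Sl}, for the Helmholtz problem written as an equation of the second
kind. From that viewpoint the preconditioner is a two-grid iteration of
Brakhage--Atkinson type \cite{Br,At}, and our absorption step is the usual
perturbation argument for such equations. The use of a coercive projection to
improve Helmholtz mesh conditions is due to Feng and Wu \cite{FW}; see also
\cite{ZW}. For $\delta=1/2$, the condition $\eta\ll1$ corresponds to the familiar
preasymptotic threshold, which is also the one in \cite{GST}. Our contribution is
to show that these ideas reduce the theorem of \cite{Ha} to a Poisson error
estimate.

Sections 2 and 3 fix the notation and recall standard facts, and Section 4
contains the proof. The remaining sections are complements that the proof does not
use. Section 5 removes all mesh conditions from the FOV bound when $\sigma$ is
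constant. Section 6 shows that, for variable $\sigma$, the restriction on its size
cannot simply be omitted.

\section{Preliminaries}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polyhedral
domain and let $\kappa\ge0$. Let $\sigma\in L^\infty(\Omega)$ be nonnegative, and
bounded below by a positive constant on some nonempty open set. We write
$(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, $\|\cdot\|_s$ for the
$H^s(\Omega)$ norm, and
\[
m=\kappa^2-\ii\sigma,\qquad a(u,v)=(\nabla u,\nabla v)-(mu,v).
\]
Fix $\delta\in(0,1/2]$ for which the Poisson problem has the regularity
\begin{equation}\label{eq:reg}
\|\varphi\|_{3/2+\delta}\le C_P\|\Delta\varphi\|_0
\qquad\text{for }\varphi\in H_0^1(\Omega)\text{ with }\Delta\varphi\in L^2(\Omega).
\end{equation}
Such a $\delta$ exists, and $\delta=1/2$ is admissible in convex domains
\cite{Da,Gr}. As in \cite{Ha}, $C_S$ denotes a stability constant of the Helmholtz
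problem. That is, for $z\in H^1_0(\Omega)$ and $f\in L^2(\Omega)$,
\begin{equation}\label{eq:CS}
a(z,v)=(f,v)\quad\forall v\in H_0^1(\Omega)
\qquad\Longrightarrow\qquad \|z\|_{3/2+\delta}\le C_S\|f\|_0 .
\end{equation}
All other constants depend only on $\Omega$, $\delta$ and the regularity of the
meshes, unless stated otherwise.

Let $V_H\subset V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear
spaces on nested quasi-uniform meshes of sizes $H$ and $h$. The coefficient vector
of $u\in V_h$ is denoted by $\x_u$. The system, stiffness and mass matrices are
given by
\[
\x_v^*A\x_u=a(u,v),\qquad \x_v^*K\x_u=(\nabla u,\nabla v),\qquad
\x_v^*M\x_u=(u,v).
\]
We use two standard facts \cite{BS,DS}. The first is the norm equivalence
\begin{equation}\label{eq:mass}
c_0h^d|\x_u|^2\le\|u\|_0^2\le c_1h^d|\x_u|^2\qquad\forall u\in V_h .
\end{equation}
The second is the estimate for the nodal interpolant $\pi_H$ onto $V_H$,
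\begin{equation}\label{eq:int}
\|\nabla(\varphi-\pi_H\varphi)\|_0\le C_IH^{1/2+\delta}\|\varphi\|_{3/2+\delta}
\qquad\forall\varphi\in H_0^1(\Omega)\cap H^{3/2+\delta}(\Omega).
\end{equation}

Let $\Pi_H$ and $\Pi_h$ be the Ritz projections onto $V_H$ and $V_h$, that is,
the orthogonal projections for the inner product $(\nabla\cdot,\nabla\cdot)$. They
do not depend on $\kappa$ or $\sigma$. The following lemma is the Aubin--Nitsche
estimate, whose proof we recall.

\begin{lemma}\label{le:ritz}
Let $z\in H_0^1(\Omega)\cap H^{3/2+\delta}(\Omega)$, $\Pi\in\{\Pi_H,\Pi_h\}$ and
$C_R=C_I^2C_P$. Then
\[
\|z-\Pi z\|_0\le C_RH^{1+2\delta}\|z\|_{3/2+\delta}.
\]
\end{lemma}

\begin{proof}
Put $e=z-\Pi z$ and let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=e$. The
range of $\Pi$ contains $V_H$, so
\[
\|e\|_0^2=(\nabla(\varphi-\pi_H\varphi),\nabla e)
\le\|\nabla(\varphi-\pi_H\varphi)\|_0\,\|\nabla(z-\pi_Hz)\|_0 .
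\]
Apply \eqref{eq:int} to both factors and \eqref{eq:reg} to $\varphi$.
\end{proof}

\section{Convergence of GMRES}

The FOV of a matrix $X$ is the set
$\F(X)=\{\x^*X\x/|\x|^2:\x\ne0\}$. Our preconditioned matrix will be close to $M$,
in the sense that
\begin{equation}\label{eq:close}
|\x_v^*(X-M)\x_u|\le\rho\,\|u\|_0\|v\|_0\qquad\forall u,v\in V_h .
\end{equation}
Taking $v=u$ and using \eqref{eq:mass}, we see that \eqref{eq:close} implies
\begin{equation}\label{eq:fov}
\F(X)\subset\{\,\tau\zeta:\ c_0h^d\le\tau\le c_1h^d,\ |\zeta-1|\le\rho\,\}.
\end{equation}
It also implies $\|X\|_2\le(1+\rho)c_1h^d$. By Elman's estimate \cite{EES}, if
$\Re\F(X)\ge\nu>0$, then the GMRES residuals satisfy
$|\mathbf r_j|\le(1-\nu^2/\|X\|_2^2)^{j/2}|\mathbf r_0|$. Thus, for $\rho<1$,
\begin{equation}\label{eq:gmres}
|\mathbf r_j|\le
\left(1-\frac{c_0^2(1-\rho)^2}{c_1^2(1+\rho)^2}\right)^{j/2}|\mathbf r_0| .
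\end{equation}

\section{Two-level preconditioner for a general $\sigma$}

Let $R_H$ be the prolongation matrix from $V_H$ to $V_h$ and let
$A_H=R_H^TAR_H$. The right preconditioner of \cite{Ha} is
\[
B=R_HA_H^{-1}R_H^TM+K^{-1}(I-AR_HA_H^{-1}R_H^T)M .
\]
Applied to $\x_u$, it first computes the coarse solution $w\in V_H$ of
$a(w,v)=(u,v)$, $v\in V_H$. It then returns the vector $\x_y$ given by
$K\x_y=M\x_u+(K-A)\x_w$. Since $K-A$ is the matrix of the form $(m\,\cdot,\cdot)$,
the two steps read
\begin{align}
(\nabla w,\nabla v)&=(u+mw,v) &&\forall v\in V_H,\label{eq:w}\\
(\nabla y,\nabla v)&=(u+mw,v) &&\forall v\in V_h.\label{eq:y}
\end{align}
These are two discretizations of one Poisson problem. Let $z\in H_0^1(\Omega)$ be
its exact solution,
\begin{equation}\label{eq:z}
(\nabla z,\nabla v)=(u+mw,v)\qquad\forall v\in H_0^1(\Omega).
\end{equation}
Comparing the three equations gives
\begin{equation}\label{eq:ritz}
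w=\Pi_Hz,\qquad y=\Pi_hz .
\end{equation}
Subtracting $(my,v)$ from both sides of \eqref{eq:y} gives
\begin{equation}\label{eq:res}
\x_v^*(AB-M)\x_u=a(y,v)-(u,v)=(m(w-y),v)\qquad\forall v\in V_h .
\end{equation}
It therefore suffices to bound $\|m(w-y)\|_0$.

\begin{theorem}\label{th:main}
Let $\eta$ be as in \eqref{eq:eta}, and assume that $\varepsilon=C_R\eta<1$. Then
$A_H$ is invertible, and $X=AB$ satisfies \eqref{eq:close}, and hence
\eqref{eq:fov}, with
\[
\rho=\frac{2\varepsilon}{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $u\in V_h$ and $w\in V_H$ be any pair satisfying \eqref{eq:w}, and define $y$
and $z$ by \eqref{eq:y} and \eqref{eq:z}. Subtracting $(mz,v)$ from both sides of
\eqref{eq:z} shows that $z$ solves the Helmholtz problem with the load
\[
f=u-m(z-w).
\]
So $\|z\|_{3/2+\delta}\le C_S\|f\|_0$ by \eqref{eq:CS}. By \eqref{eq:ritz} and
Lemma~\ref{le:ritz},
\[
\|m(z-w)\|_0\le\varepsilon\|f\|_0,\qquad \|m(z-y)\|_0\le\varepsilon\|f\|_0 .
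\]
The first inequality gives $\|f\|_0\le\|u\|_0+\varepsilon\|f\|_0$, that is,
$\|f\|_0\le\|u\|_0/(1-\varepsilon)$. In particular, $u=0$ forces $f=0$, $z=0$ and
$w=0$, so $A_H$ is invertible. Adding the two inequalities gives
$\|m(w-y)\|_0\le\rho\|u\|_0$, and \eqref{eq:res} yields \eqref{eq:close}.
\end{proof}

To recover Theorem~6 of \cite{Ha}, we only have to check that its hypotheses make
$\eta$ small. The second condition in \eqref{eq:old} is not needed.

\begin{theorem}\label{th:rect}
There are constants $\theta,c,C>0$, independent of $h$, $H$, $\kappa$, $\sigma$
and $C_S$, with the following property. If $\|\sigma\|_\infty\le\kappa$ and
$\kappa^2C_S^2H^{1+2\delta}\le\theta$, then
\begin{equation}\label{eq:rect}
\Re\F(AB)\subset\bigl[ch^d(1-\eta),\,Ch^d(1+\eta)\bigr],\qquad
\Im\F(AB)\subset\bigl[-Ch^d\eta,\,Ch^d\eta\bigr].
\end{equation}
\end{theorem}

\begin{proof}
Fix a real nonzero $\chi\in C_0^\infty(\Omega)$. The function
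$e^{\ii\kappa x_1}\chi$ has $H^1$ norm at least $c(1+\kappa)$. Its Helmholtz load
$e^{\ii\kappa x_1}(-\Delta\chi-2\ii\kappa\,\partial_1\chi+\ii\sigma\chi)$ has
$L^2$ norm at most $C(1+\kappa)$. Hence $C_S\ge c_2$ for a constant $c_2>0$, and
\[
\eta\le\kappa^2C_SH^{1+2\delta}+\kappa C_SH^{1+2\delta}
\le\theta/c_2+\sqrt\theta\,(\operatorname{diam}\Omega)^{1/2+\delta}.
\]
Choose $\theta$ so that $C_R\eta\le1/5$. Theorem~\ref{th:main} then gives
$\rho\le\min\{1/2,\,3C_R\eta\}$. By \eqref{eq:fov}, the real parts lie in
$[c_0h^d/2,\,3c_1h^d/2]$, and the imaginary parts have modulus at most
$3C_Rc_1h^d\eta$.
\end{proof}

In \cite{Ha}, the lower endpoint for the imaginary part is printed without its
minus sign. This is a misprint, since the FOV contains a real point. Indeed, if
$0\ne w\in V_H$ and $M\x_u=A\x_w$, then $y=w$ and $\x_u^*AB\x_u=\|u\|_0^2$.

The proof shows that \eqref{eq:rect} holds whenever $C_R\eta\le1/5$, whatever the
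size of $\sigma$. In that case \eqref{eq:gmres} gives a GMRES rate independent of
$h$, $H$, $\kappa$ and $\sigma$. For example, if $C_S\ge1$, then the assumption
$\|\sigma\|_\infty\le\kappa$ in Theorem~\ref{th:rect} may be replaced by
$\|\sigma\|_\infty\le\kappa^2$, because then $\eta\le2\theta$.

\section{Two-level preconditioner for a constant $\sigma$}

When $\sigma$ is constant, the load in \eqref{eq:z} can be bounded directly, and
no smallness assumption is needed.

\begin{theorem}\label{th:const}
Let $\sigma>0$ be constant. For every $\kappa$ and $H$, the matrix $A_H$ is
invertible, and $X=AB$ satisfies \eqref{eq:close} and \eqref{eq:fov} with
\[
\rho=2C_RC_P\,\frac{\kappa^4+\sigma^2}{\sigma}\,H^{1+2\delta}.
\]
\end{theorem}

\begin{proof}
Let $u,w$ satisfy \eqref{eq:w} and put $g=u+mw$. Then $(w,g)=\|\nabla w\|_0^2$ is
real. The imaginary part of
\[
\overline m\,(u,g)=\overline m\,\|g\|_0^2-|m|^2(w,g)
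\]
therefore gives $\sigma\|g\|_0\le|m|\,\|u\|_0$. In particular, $u=0$ forces $w=0$.
By \eqref{eq:ritz}, Lemma~\ref{le:ritz} and \eqref{eq:reg},
\[
\|m(w-y)\|_0\le2|m|\,C_RC_PH^{1+2\delta}\|g\|_0\le\rho\|u\|_0 .
\]
Now use \eqref{eq:res}.
\end{proof}

For a convex domain and a fixed constant $\sigma$, the rate in \eqref{eq:gmres} is
thus uniform in $\kappa\ge1$ as soon as $\kappa^2H$ is sufficiently small. The
numerical experiments in \cite[Section~7.3]{Ha} left open whether the stronger
requirement $\kappa^3H\ll1$ is necessary. Theorem~\ref{th:const} shows that it is
not.

\section{An example with large losses}

We finish by showing that \eqref{eq:old} alone, with no restriction on a variable
$\sigma$, does not imply \eqref{eq:rect}. This does not contradict \cite{Ha},
whose standing assumption excludes the example.

Take $\kappa=0$, so that \eqref{eq:old} holds trivially. Let $\Omega$ be the
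L-shaped domain $(-1,1)^2\setminus[0,1)^2$, for which \eqref{eq:reg} holds exactly
when $\delta<1/6$. The coarse mesh consists of squares of side $1/4$ cut by
parallel diagonals, and the fine mesh is obtained by two uniform refinements. Let
$\psi$ be the coarse basis function at $(-1/2,-1/2)$, let $V'$ be the span of the
other coarse basis functions, and let $D=\Omega\setminus\operatorname{supp}\psi$.
For small $t>0$, set
\[
\sigma=t^{-3}\ \text{ on }\{\psi<t\},\qquad \sigma=0\ \text{ elsewhere}.
\]
The meshes are fixed, and the constants below are independent of $t$. The strip
$\{0<\psi<t\}$ has area of order $t$. So $\int\sigma\psi$ is of order $t^{-1}$ and
$\int\sigma\psi^2$ is of order $1$.

We first bound $\eta$ from above. Testing the equation in \eqref{eq:CS} with $z$
gives $\|\nabla z\|_0+\|\sigma^{1/2}z\|_0\le C\|f\|_0$. Hence
$\|\Delta z\|_{-1}\le C\|f\|_0$ and $\|\Delta z\|_0\le Ct^{-3/2}\|f\|_0$. For
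$0<\delta<1/6$ we have the shift estimate
$\|z\|_{3/2+\delta}\le C\|\Delta z\|_{\delta-1/2}$ \cite{Da}. By interpolation, we
may take $C_S=Ct^{-3/4-3\delta/2}$. Therefore $\eta=o(t^{-4})$ as $t\to0$.

We next bound $\|AB\|_2$ from below. Each coarse node other than that of $\psi$ is
a vertex of a triangle in $\overline D$. Each coarse triangle contains the
supports of three fine basis functions, which are symmetric about noncollinear
nodes. It follows that
\begin{equation}\label{eq:norm}
\|p\|_0\le C\max\{|(p,v)|:\ v\in V_h,\ \operatorname{supp}v\subset\overline D,\
\|v\|_0=1\}\qquad\forall p\in V',
\end{equation}
because the right-hand side is a norm on $V'$.

Let $w=\psi+p$, where $p\in V'$ is determined by $a(w,v)=0$ for all $v\in V'$.
Testing with $p$ gives $t^{-3}\|p\|_{L^2(D)}^2\le Ct^{-1}\|p\|_0$. Testing with
the sum of the basis functions of $V'$, which equals $1-\psi$ on the strip, gives
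$ct^{-1}\le Ct^{-3}\|p\|_0$. Thus $\|p\|_0$ is of order $t^2$, and
$a(w,\psi)=O(1)$. Hence $w$ is the coarse solution for some $u\in V_H$ with
$\|u\|_0\le C$.

By \eqref{eq:y}, the function $q=y-w$ satisfies
$(\nabla q,\nabla v)=(u,v)-a(w,v)$ for all $v\in V_h$. This gives
$\|q\|_0\le Ct^{-1}$. For the maximizing $v$ in \eqref{eq:norm}, the right-hand
side of this equation is $-\ii t^{-3}(p,v)+O(1)$, so
$\|q\|_{L^2(D)}\ge ct^{-1}$. Now \eqref{eq:res} yields
\[
|\x_q^*(AB-M)\x_u|=(\sigma q,q)\ge ct^{-5},
\]
and hence $\|AB\|_2\ge ct^{-4}$. The FOV of any matrix contains a point whose
modulus is at least half the norm of the matrix. Since $\eta=o(t^{-4})$, the
inclusions \eqref{eq:rect} fail for small $t$.

\end{document}
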